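\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dt}{{\Delta t}}
\newcommand{\ep}{\varepsilon}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\KL}{D_{KL}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Law}{Law}

\begin{document}

\title{Identifying Irreducible Latent Stochastic Differential Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine what a variational autoencoder with an isotropic latent stochastic differential equation (SDE) learns when no change of variables makes the true diffusion isotropic. The true diffusion coefficient defines a Riemannian metric. We prove that, to leading order in the sampling step $\dt$, the smallest excess loss is $\dt/4$ times the least bending energy of an isometric immersion of this metric in Hilbert space. The minimum is over all frame-wise encoders, decoders, drifts and latent dimensions, with no regularity assumed. Nearly optimal encoders converge, along subsequences and up to isometry, to immersions of least energy. This gives identifiability for curved diffusions: the method recovers the square roots of the frequencies in a Wright--Fisher model, and the nine entries of the rotation matrix of a tumbling body. For a basic stochastic volatility model, no finite latent dimension is optimal. The scale $\dt$ is sharp, since any larger order of excess loss allows the latent representation to collapse to a point.
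\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{latent} dynamical model can be interpreted only if its coordinates are determined by the data. Hasan, Pereira, Farsiu and Tarokh \cite{hasan} showed that the noise of an SDE can determine them. They train a variational autoencoder (VAE) on pairs of consecutive frames, and require the latent variable to follow
\begin{equation}\label{eq:euler}
Z_{t+\dt}\mid Z_t\ \sim\ \cN\big(Z_t+\mu(Z_t)\dt,\ \dt\, I_N\big).
\end{equation}
They prove that this model is identifiable up to an isometry. The identity covariance is justified by the Lamperti transform, a change of variables that makes the diffusion coefficient isotropic.

An SDE that admits such a transform is called \emph{reducible}. In dimension two or more this is exceptional, because it forces a curvature tensor to vanish. Standard models in population genetics, rigid body motion and stochastic volatility are irreducible. Diffusion coefficients of this kind are left open in \cite[Section IX]{hasan}, and the latent dimension is determined there only for linear observations.

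In this paper we allow any smooth elliptic diffusion coefficient and any latent dimension $N$. We study the excess $\Gamma$ of the population loss over the entropy of the data as $\dt\to0$, and prove the following.
\begin{enumerate}[(i)]
\item The optimal value of $\Gamma$ is $\frac14\cE^*\dt+o(\dt)$, where $\cE^*$ is the least bending energy of an isometric immersion of the state space, equipped with the metric $(\sigma\sigma^\top)^{-1}$. Nearly optimal encoders approach the immersions of least energy (Theorems \ref{thm:lower} and \ref{thm:main}).
\item When the optimal immersion is a unique embedding, the VAE recovers it up to an isometry (Corollary \ref{cor:ident}). It is the Lamperti transform for reducible SDEs, and we solve the minimization for three irreducible ones (Theorem \ref{thm:examples}).
\item An excess loss of order $\dt$ determines the diffusion coefficient, and no larger order does (Theorems \ref{thm:lower} and \ref{thm:flex}).
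\end{enumerate}

The loss contains no curvature penalty, so the appearance of bending needs an explanation. To satisfy \eqref{eq:euler}, the encoder must fill the spare latent directions with noise of size $\sqrt\dt$. The codes therefore occupy a thin shell. Where the shell bends, its outer layers are stretched and its inner layers are compressed, and the latent increments have the wrong variance. The main task is to show that no encoder, however irregular and in whatever dimension, can avoid this cost.

Section \ref{sec:related} discusses earlier work. Sections \ref{sec:sde}--\ref{sec:vae} introduce the diffusion, the problem and the VAE. Section \ref{sec:ident} contains the main theorems, Section \ref{sec:practical} their consequences for training, and Section \ref{sec:examples} the examples. The longer proofs are in the appendices.

\section{Related Work}\label{sec:related}

The identifiability proof in \cite{hasan} builds on \cite{khemakhem}, and its reducibility criterion comes from \cite{ait}. Later results identify additive-noise latent SDEs from two diffusion regimes \cite{wang}, and Gaussian predictive models up to affine maps \cite{mikulasch}. Approximate identifiability is proved in \cite{buchholz} for nearly isometric mixing functions, and in \cite{klindt} for Gaussian latent processes and encoders of matching dimension. The latter is extended in \cite{nicollier} to certain embedded manifolds, with the law of the representation constrained to equal the latent law. In these works the learner is given the correct latent geometry, at least approximately. That a small Kullback--Leibler divergence need not control a representation is shown in \cite{nielsen} for softmax models.

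In manifold learning, the local covariance of an It\^o process is used to recover a flat latent metric in \cite{singer,loca}. Hessian energies are minimized by design in \cite{donoho}. The work closest to ours in its conclusion is \cite{braunsmann}, which proves a variational limit for autoencoders with low distortion and low bending. There, a bending penalty is put into the loss, and true geodesic distances and midpoints are supplied. That a VAE fills spare dimensions with noise is known from \cite{dai}.

Our limit theorem is modeled on the derivation of plate theory from nonlinear elasticity by Friesecke, James and M\"uller \cite{fjm}, and on its non-Euclidean versions \cite{lewicka,kupferman}. Those results start from an energy of the gradient of a Sobolev map in a fixed dimension. We start from a relative entropy of a Markov kernel in arbitrary dimension, so a different proof of the lower bound is needed. We also use the embedding theorems of Nash and Kuiper \cite{nash54,kuiper,nash56,gunther}.

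To our knowledge, no earlier work determines what the objective of \cite{hasan} learns from an irreducible diffusion.

\section{Stochastic Differential Equations}\label{sec:sde}

Let $M$ be a closed connected manifold of dimension $d$. Let $Y_t$ be a diffusion on $M$, given in coordinates by
\[
dY_t=\mu^*(Y_t)\,dt+\sigma(Y_t)\,dW_t ,
\]
with smooth coefficients and invertible $\sigma$. Then $g=(\sigma\sigma^\top)^{-1}$ is a Riemannian metric, and the generator is $\cL=\frac12\Delta_g+b$ for a smooth vector field $b$. Norms, adjoints, Hessians, densities and integrals on $M$ refer to $g$. An SDE on a bounded region of $\R^d$ is covered by extending its coefficients to a large torus.

By It\^o's formula, $F(Y_t)$ has diffusion matrix $dF\,dF^*$. The map $F$ is an \emph{isometric immersion} if $dF^*dF=I$. In that case $dF\,dF^*$ is the orthogonal projection onto the tangent space of the image, so the noise of $F(Y_t)$ is isotropic along the image. A Lamperti transform is an isometric embedding into $\R^d$, and can exist only if $g$ is flat.

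Throughout, $\ep=\sqrt\dt$, and $p^*(y,y')$ is the transition density over time $\dt$. It is continuous and positive. We use two classical estimates \cite{aronson,molchanov,azencott}, which hold uniformly for small $\ep$:
\begin{align}
p^*(y,y')&\le C\ep^{-d}\exp\big(-c\dist(y,y')^2/\ep^2\big),\label{eq:aronson}\\
\log p^*(y,y')&=-\tfrac d2\log(2\pi\ep^2)-\frac{\dist(y,y')^2}{2\ep^2}+b(y)\cdot\exp_y^{-1}y'+O\big(\ep^2+\dist(y,y')^2\big).\label{eq:heat}
\end{align}
The second holds in a fixed neighborhood of the diagonal.

\section{Problem Definition}

Let $D\subseteq M$ be a connected open set with smooth, possibly empty, boundary. Let $\rho$ be a probability density on $D$ that is continuous and positive on $\bar D$. We write $(Y,Y')$ for $(Y_t,Y_{t+\dt})$, with $Y\sim\rho$. A stationary trajectory corresponds to $D=M$, with $\rho$ the invariant density.

The frames $X$ and $X'$ are drawn independently from $O(\cdot|Y)$ and $O(\cdot|Y')$, where $O$ is a Markov kernel into a standard Borel space. \emph{We assume that the state is a fixed measurable function of the frame.} This covers $X=f(Y)$ for any measurable injection $f$, as well as nuisance noise that does not confuse two states.

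\begin{problem}\label{prob}
Fit the isotropic model \eqref{eq:euler} to $(X,X')$. Find the smallest loss, and the latent representations that attain it.
\end{problem}

The answer is given by a geometric problem. We regard each $\R^N$ as a subspace of $\ell^2$, and define
\[
\cI=\{F\in W^{2,2}(D;\ell^2):\ dF^*dF=I\text{ a.e.}\},\qquad
\cE(F)=\int_D|\nabla^2F|^2\rho,\qquad \cE^*=\inf_{\cI}\cE .
\]
Tensor norms are Hilbert--Schmidt norms. For $F\in\cI$, the tensor $\nabla_i\nabla_jF\cdot\nabla_kF$ is symmetric in $(i,j)$ and antisymmetric in $(j,k)$, so it vanishes. Thus $\nabla^2F$ is normal to the image. It is the second fundamental form, and $\cE$ is the \emph{bending energy}. Nash's theorem \cite{nash56} gives $\cE^*<\infty$. Rough and infinite-dimensional immersions do not lower the infimum.

\begin{proposition}\label{prop:smooth}
$\cE^*$ is the infimum of $\cE$ over smooth isometric embeddings of $\bar D$ into $\R^N$, $N\ge d$.
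\end{proposition}
\begin{proof}
See Appendix \ref{app:smooth}.
\end{proof}

\section{Estimating the Latent SDE using a VAE}\label{sec:vae}

\subsection{Generative model, encoder and training loss}

A \emph{model of dimension $N$} consists of a prior $p_\gamma$ on $\R^N$, a measurable drift $\mu:\R^N\to\R^N$, a decoder $p_f(dx|z)$ and an encoder $q(dz|x)$. The last two are arbitrary Markov kernels. As in the algorithm of \cite[Section V-C]{hasan}, the encoder is applied to each frame separately, which gives codes $Z$ and $Z'$. The \emph{excess loss} is
\begin{equation}\label{eq:gap}
\Gamma=\KL\Big(\Law(X,X',Z,Z')\ \Big\|\ p_\gamma(dz)\,p_f(dx|z)\,\cN\big(z+\mu(z)\dt,\dt I_N\big)(dz')\,p_f(dx'|z')\Big).
\end{equation}
When densities exist, $\Gamma$ is the negative evidence lower bound minus the entropy of $(X,X')$. It therefore differs from the population training loss by a constant. Let $\Gamma_N^*$ be its infimum over models of dimension $N$, and let $\Gamma^*=\inf_N\Gamma_N^*$.

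\subsection{A thin shell encoder}

Every embedding yields a model: embed the state, and add Gaussian noise of variance $\dt$ in the normal directions.

\begin{proposition}\label{prop:shell}
Let $F:\bar D\to\R^N$ be a smooth embedding, and let $G=dF^*dF$. There are models of dimension $N$ such that, as $\dt\to0$, we have $Z'-F(Y)\to0$ in probability and
\[
\Gamma\to\frac12\int_D(\tr G-d-\log\det G)\,\rho .
\]
If $F$ is isometric, then $\Gamma=\frac14\cE(F)\dt+o(\dt)$.
\end{proposition}
\begin{proof}
See Appendix \ref{app:shell}.
\end{proof}

\section{Identifiability}\label{sec:ident}

We now show that no model does better than a thin shell. We describe an encoder by its mean code
\[
h(y)=\E[Z'\mid Y=y],
\]
which exists whenever $\Gamma<\infty$. Sequence indices are suppressed.

\begin{theorem}\label{thm:lower}
Consider any sequence of models with $\dt\to0$ and $\Gamma=O(\dt)$. Their dimensions $N$ may vary arbitrarily. Then there are orthogonal matrices $Q$, vectors $c\in\R^N$ and a map $F\in\cI$ such that, along a subsequence,
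\[
Qh+c\to F\ \text{ in }L^2_{\rm loc}(D;\ell^2),\qquad\text{and}\qquad
\liminf\frac{\Gamma}{\dt}\ge\frac14\,\cE(F).
\]
If $N\dt\to0$, then also $QZ'+c-F(Y)\to0$ in probability. If $N$ is fixed, then $F$ takes values in $\R^N$.
\end{theorem}

The proof is in Appendix \ref{app:lower}. Since $F$ pulls the Euclidean metric back to $g$, an excess loss of order $\dt$ already determines the diffusion matrix $\sigma\sigma^\top$. Our main theorem answers Problem \ref{prob}.

\begin{theorem}\label{thm:main}
The infimum $\cE^*$ is attained, and
\begin{equation}\label{eq:main}
\Gamma^*=\tfrac14\,\cE^*\dt+o(\dt).
\end{equation}
For any sequence of models with $\Gamma=\Gamma^*+o(\dt)$, every limit $F$ in Theorem \ref{thm:lower} minimizes $\cE$. If moreover $D=M$, the drift is recovered as well: each coordinate of $y\mapsto Q\,\E[\mu(Z)|Y=y]$ converges, as a distribution, to the corresponding coordinate of $\cL F$.
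\end{theorem}
\begin{proof}
Propositions \ref{prop:smooth} and \ref{prop:shell} give $\limsup\Gamma^*/\dt\le\cE^*/4$. Hence Theorem \ref{thm:lower} applies to any sequence with $\Gamma=\Gamma^*+o(\dt)$. Along a subsequence,
\[
\cE^*\le\cE(F)\le4\liminf\Gamma^*/\dt\le4\limsup\Gamma^*/\dt\le\cE^* .
\]
This proves everything except the claim on the drift, which is Step (V) of Appendix \ref{app:lower}.
\end{proof}

Here $\cL F=dF(b)+\frac12\Delta_gF$ is the It\^o drift of $F(Y_t)$, and its tangential part determines $b$.

\begin{corollary}\label{cor:ident}
Suppose that $\cE$ is minimized by a smooth embedding $F^*:\bar D\to\R^{N_0}$ whose image lies in no affine hyperplane. Suppose also that every minimizer has the form $AF^*+c$, with $A$ a linear isometry. Fix $N$.
\begin{enumerate}[(i)]
\item If $N\ge N_0$, then $\Gamma_N^*=\frac14\cE^*\dt+o(\dt)$. For any models of dimension $N$ with $\Gamma=\Gamma^*_N+o(\dt)$, there are orthogonal $Q$ and vectors $c$ such that $QZ'+c-F^*(Y)\to0$ in probability.
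\item If $N<N_0$, then $\liminf\Gamma^*_N/\dt>\cE^*/4$.
\end{enumerate}
\end{corollary}
\begin{proof}
In (i), the value of $\Gamma_N^*$ follows from \eqref{eq:main} and Proposition \ref{prop:shell} applied to $F^*$. By Theorems \ref{thm:lower} and \ref{thm:main}, every subsequence has a further subsequence that converges to $F^*$ up to isometries, which proves the convergence. If (ii) failed, the same theorems would give a minimizer with values in $\R^N$. This is impossible, since every minimizer spans an affine space of dimension $N_0$.
\end{proof}

\section{Practical considerations}\label{sec:practical}

\subsection{Accuracy of training}

One might hope that $\Gamma\to0$ is enough to recover the geometry. It is not, and the hypothesis $\Gamma=O(\dt)$ in Theorem \ref{thm:lower} cannot be weakened at all.

\begin{theorem}\label{thm:flex}
\mbox{}
\begin{enumerate}[(i)]
\item Let $N>d$, and suppose that $\bar D$ embeds smoothly in $\R^N$. Let $F_0$ be any such embedding that does not increase lengths, or let $F_0=0$. Then there are models of dimension $N$ with $\Gamma\to0$ and $Z'-F_0(Y)\to0$ in probability.
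\item Let $N\ge d(3d+11)/2$, and let $a(\dt)\to\infty$ arbitrarily slowly as $\dt\to0$. Then there are models of dimension $N$ with $\Gamma\le a(\dt)\dt$ for small $\dt$, and $Z'\to0$ in probability.
\end{enumerate}
\end{theorem}
\begin{proof}
In (i), $F_0$ is a uniform limit of embeddings that strictly decrease lengths. By the Nash--Kuiper theorem \cite{nash54,kuiper}, each of these is a uniform limit of $C^1$ isometric embeddings. After smoothing, we obtain smooth embeddings $F_j\to F_0$ with $dF_j^*dF_j\to I$ uniformly. In (ii), \cite[Theorem 2]{nash56} gives smooth isometric embeddings $F_j$ of $M$ into the ball of radius $1/j$ in $\R^N$. In both cases, apply Proposition \ref{prop:shell} to $F_j$, and let $j\to\infty$ slowly enough as $\dt\to0$.
\end{proof}

\subsection{Determining the latent dimension}

For a region of $\R^d$, Theorem \ref{thm:flex}(i) gives $\Gamma^*_{d+1}\to0$ for every diffusion coefficient. A good fit with a spare dimension is therefore no evidence of reducibility.

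Nor does the loss select the dimension of the state. Suppose that $g$ is not flat on $D$. An $F\in\cI$ with values in $\R^d$ would have $\nabla^2F=0$, since there are no normal directions, and would be a smooth local isometry. No such map exists, so $\Gamma_d^*/\dt\to\infty$, while $\Gamma_N^*=O(\dt)$ for large $N$. In the setting of Corollary \ref{cor:ident}, the leading coefficient of the loss reaches its minimum exactly at $N_0$.

\section{Examples}\label{sec:examples}

\begin{theorem}\label{thm:examples}
The drift $b$ is arbitrary in each of the following cases. In the first three, the hypotheses of Corollary \ref{cor:ident} hold.
\begin{enumerate}[(i)]
\item If $\bar D$ has a Lamperti transform, then for every $\rho$ this transform is $F^*$, with $N_0=d$ and $\cE^*=0$.
\item If $\bar D$ is isometric to a domain of the unit sphere $S^d$, $d\ge2$, then for every $\rho$ the inclusion is $F^*$, with $N_0=d+1$ and $\cE^*=d$.
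\item If $D=SO(3)$, with the Frobenius metric and uniform $\rho$, then the inclusion in $\R^{3\times3}$ is $F^*$, with $N_0=9$ and $\cE^*=9/4$.
\item If $\bar D$ is isometric to a domain of the hyperbolic plane, then $\cE^*=2$ for every $\rho$. Hence $\Gamma^*/\dt\to1/2$. However, $\liminf\Gamma_N^*/\dt>1/2$ for every fixed $N$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:examples}.
\end{proof}

Case (i) is the situation of \cite{hasan}, with spare dimensions allowed.

Case (ii) includes, up to scale, the Wright--Fisher diffusion coefficient $\sigma\sigma^\top=\operatorname{diag}(y)-yy^\top$ on a region inside the simplex. Its metric is $\sum_{i=1}^{d+1}dy_i^2/y_i$, so the learned representation is $2(\sqrt{y_1},\dots,\sqrt{y_{d+1}})$.

Case (iii) describes a video of an asymmetric body undergoing isotropic rotational Brownian motion. The VAE recovers the rotation matrix up to an isometry, although it is told nothing about rotations.

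Case (iv) includes the stochastic volatility model $dY^1=Y^2\,dW^1$, $dY^2=Y^2\,dW^2$. Its state has dimension two, yet every finite latent dimension is beaten by a larger one.

\section{Discussion}

For a general diffusion coefficient, the isotropic VAE replaces the Lamperti transform by an isometric immersion of least bending energy. Its identifiability up to isometry thereby reduces to a uniqueness question in geometry.

Our results concern the population loss as $\dt\to0$, frame-wise encoders, and frames that determine the state. They do not cover observation noise that confuses nearby states, or the dynamics of training. We have not shown that the minimizer is unique in general. Finally, for a fixed $N$ our lower bound is a minimum over $W^{2,2}$ immersions in $\R^N$, and our upper bound is an infimum over smooth embeddings in $\R^N$. These agree as $N\to\infty$ and in Corollary \ref{cor:ident}(i). We have not determined the exact coefficient for every $N$.

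\appendices

\section{Proof of Proposition \ref{prop:smooth}}\label{app:smooth}

Let $F\in\cI$. For a map $G$, write $g_G$ for the pullback of the Euclidean metric. Both $g_G$ and $\cE(G)=\int_D|\nabla^2G|^2\rho$ are additive under concatenation of maps. This lets us smooth the metric by averaging.

\subsubsection*{Step (I)}
Choose vector fields $V_1,\dots,V_k$ that span every tangent space of $M$, with $V_1$ pointing into $D$ along $\partial D$. For $s\in\R^k$, let $\tau_s$ be the composition of their flows for times $s_1,\dots,s_k$. For small $\eta>0$, take a smooth probability density $w$ supported within distance $\eta$ of $(\eta,0,\dots,0)$, and so close to this point that $\tau_s(\bar D)\subset D$ on its support. For a $2$-tensor $\alpha$ on $D$, set
\[
T_\eta\alpha=\int\tau_s^*\alpha\;w(s)\,ds .
\]
The map $(y,s)\mapsto(y,\tau_sy)$ is a submersion for small $s$. Therefore $T_\eta$ has a smooth kernel, and is continuous from $L^1(D)$ to $C^\infty(\bar D)$. As $\eta\to0$, these $\tau_s$ tend to the identity in $C^\infty$. Since $\rho$ is continuous and positive on $\bar D$, we get
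\[
T_\eta g\to g\ \text{ in }C^\infty(\bar D),\qquad \int\cE(F\circ\tau_s)\,w(s)\,ds\le\cE(F)+o(1).
\]
Approximate $F$ in $W^{2,2}$ by smooth maps $F_i$ with finitely many coordinates. Then $g_{F_i}\to g$ in $L^1$, so $T_\eta g_{F_i}\to T_\eta g$ in $C^\infty$. Finally, replace the integral over $s$ by a Riemann sum with nodes $s_a$ and weights $w_a$, and concatenate the maps $\sqrt{w_a}\,F_i\circ\tau_{s_a}$. Choosing first $\eta$, then $i$, and then the sum, we obtain smooth finite-dimensional maps $G_j$ with
\[
\alpha_j:=g-g_{G_j}\to0\ \text{ in }C^\infty(\bar D),\qquad\limsup\cE(G_j)\le\cE(F).
\]

\subsubsection*{Step (II)}
Extend $G_j$ and $\alpha_j$ smoothly to $M$, keeping $\alpha_j\to0$ in $C^\infty$. We use Nash's theorem in the following form \cite{nash56,gunther}: $(M,g)$ has a smooth free isometric embedding $\Phi$, and smooth metrics that converge to $g$ in $C^\infty$ are eventually induced by smooth embeddings that converge to $\Phi$ in $C^2$.

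Fix $\theta\in(0,1)$, and let $\Phi_j\to\Phi$ induce $g+\frac{1-\theta}{\theta}\alpha_j$. The map $(\sqrt{1-\theta}\,G_j,\sqrt\theta\,\Phi_j)$ is an embedding, and it induces $g$ on $\bar D$. Its energy is at most $\cE(F)+\theta\cE(\Phi)+o(1)$. Let $\theta\to0$. \qed

\section{Proof of Proposition \ref{prop:shell}}\label{app:shell}

\subsubsection*{Step (I)}
We construct the model. Extend $F$ to an embedding of a compact neighborhood $D'$ of $\bar D$. Choose $r>0$ such that $(y,n)\mapsto F(y)+n$ is injective on normal vectors of length at most $r$ over $D'$. We also require $\det(I-S_n)\ge\frac12$ for these vectors, where $S_n=G^{-1}(n\cdot\nabla^2F)$ is the shape operator.

Encode a frame with state $y\in D'$ as $F(y)+\ep n$, where $n$ is a standard Gaussian vector in the normal space, conditioned on $|n|\le r/\ep$. If $D'\ne M$, encode the other states by a measure space isomorphism from $M\setminus D'$, with normalized volume, onto a unit cube disjoint from this tube. The state is then almost surely a function $\pi(z)$ of the code, and $Z'-F(Y)\to0$ in probability.

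Take $p_f(\cdot|z)=O(\cdot|\pi(z))$ and $p_\gamma=\Law(Z)$. When $\pi(z)\in D$, define $\mu$ by $z+\mu(z)\dt=m(\pi(z))$, where $m=F+\ep^2\cL F$. Let $R_y$ be the law of $Z'$ given $Y=y$, and let $\cN_y=\cN(m(y),\ep^2I)$. The chain rule gives
\[
\Gamma=\int_D\KL(R_y\|\cN_y)\,\rho(y)\,dy .
\]
Up to a factor exponentially close to $1$, the density of $R_y$ at $z=F(y')+\ep n$ is
\begin{equation}\label{eq:tube}
\frac{p^*(y,y')\,(2\pi\ep^2)^{-(N-d)/2}\,e^{-|n|^2/2}}{\sqrt{\det G(y')}\;\det(I-\ep S_n)} .
\end{equation}

\subsubsection*{Step (II)}
We remove the tails. All estimates are uniform in $y\in D$. Let $\ell$ be the logarithm of the density of $\cN_y$ divided by that of $R_y$. The measure $R_y$ has bounded support and, by \eqref{eq:aronson}, density at most $C\ep^{-N}$. Hence $-\ell\le C\ep^{-2}$.

Write $y'=\exp_y(\ep v)$, and let $U$ be the part of the tube where $|v|,|n|\le T:=C_0\sqrt{\log(1/\ep)}$. This set contains a ball of radius $c\ep T$ around $F(y)$. For large $C_0$, both $R_y(U^c)$ and $\cN_y(U^c)$ are at most $\ep^6$. Set
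\[
\Lambda(x)=e^x-1-x\ge0 .
\]
The bounds $1-e^\ell\le-\ell\le C\ep^{-2}$ on $U^c$ give
\begin{equation}\label{eq:tails}
\KL(R_y\|\cN_y)=\int_U-\ell\,dR_y+O(\ep^4)=\int_U\Lambda(\ell)\,dR_y+O(\ep^4).
\end{equation}
By \eqref{eq:heat}, the density of $v$ on $\{|v|\le T\}$ is $1+o(1)$ times the standard Gaussian density.

\subsubsection*{Step (III)}
We expand $\ell$ on $U$. Put $A=dF(y)$. We have $(z-m(y))/\ep=Av+n+O(\ep T^2)$ and $n\cdot Av=O(\ep T^3)$. So \eqref{eq:heat} and \eqref{eq:tube} give
\[
-\ell=\tfrac12\big(v\cdot G(y)v-|v|^2-\log\det G(y)\big)+O(\ep T^3).
\]
With \eqref{eq:tails}, this proves the first claim.

Now let $F$ be isometric, and put $B=\nabla^2F(y)$, which is normal to the range of $A$. Taylor's formula along the geodesic gives
\[
\frac{z-m(y)}\ep=Av+n+\ep\big(\tfrac12B(v,v)-\tfrac12\tr B-Ab\big)+O(\ep^2T^3).
\]
Since $n$ is normal at $y'$, we also have $n\cdot Av=-\ep\,n\cdot B(v,v)+O(\ep^2T^4)$. Therefore
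\[
\frac{|z-m(y)|^2}{\ep^2}=|v|^2+|n|^2-\ep\,n\cdot\big(B(v,v)+\tr B\big)-2\ep\,b\cdot v+O(\ep^2T^4).
\]
The tensor $G-I$ vanishes to second order at $y$, so the logarithm of \eqref{eq:tube} is
\[
-\tfrac N2\log(2\pi\ep^2)-\tfrac12(|v|^2+|n|^2)+\ep\,b\cdot v+\ep\,n\cdot\tr B+O(\ep^2T^2).
\]
It follows that $\ell=\frac\ep2\,n\cdot(B(v,v)-\tr B)+O(\ep^2T^4)$. A standard Gaussian $v$ satisfies $\E|B(v,v)-\tr B|^2=2|B|^2$. Since $\Lambda(\ell)=\frac12\ell^2(1+o(1))$, equation \eqref{eq:tails} yields $\KL(R_y\|\cN_y)=\frac14\ep^2|B|^2+o(\ep^2)$. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

The proof has four steps, and a fifth completes Theorem \ref{thm:main}.
\begin{enumerate}[(I)]
\item We eliminate the prior, the decoder and the drift.
\item We localize the loss at scale $\ep$.
\item We bound the local loss from below by the Hessian of a smoothed mean code.
\item We pass to the limit.
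\item We identify the drift.
\end{enumerate}
No constant depends on the model or on $N$.

\subsubsection*{Step (I)}
Let $P_y$ be the law of $(Y',Z')$ given $Y=y$, and let $R_y$ be its second marginal. Given $(X,Z)$, the pair $(Y',Z')$ has law $P_Y$. In \eqref{eq:gap}, condition on $(X,Z)$ and replace $X'$ by its state. The chain rule and data processing give
\[
\Gamma\ge\E\,\KL\big(R_Y\,\|\,\cN(Z+\mu(Z)\dt,\ep^2I)\big)+\E\,\KL\big(\Law(Y'|Y,Z')\,\|\,\tilde\kappa(\cdot|Z')\big),
\]
where $\tilde\kappa(\cdot|z)$ is the law of the state of a frame drawn from $p_f(\cdot|z)$. The second term is smallest when $\tilde\kappa$ is replaced by $\kappa=\Law(Y'|Z')$.

For fixed $\ep$, the measures $P_y$ are bounded by multiples of one another. Finiteness of the first term therefore gives every $R_y$ a density and a finite second moment. Define
\[
e(y)=\KL\big(P_y\ \|\ \cN(h(y),\ep^2I)(dz)\,\kappa(dy'|z)\big),\qquad\Gamma_0=\int_De\,\rho .
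\]
Since $h(y)$ is the mean of $R_y$,
\begin{equation}\label{eq:reduce}
\Gamma\ge\Gamma_0+\frac1{2\ep^2}\,\E\big|Z+\mu(Z)\dt-h(Y)\big|^2 .
\end{equation}
We will prove the theorem with $\Gamma_0$ in place of $\Gamma$, using three consequences of the definition of $e$.

First, by Pinsker's inequality, $R_y$ is within $\sqrt{e(y)}$ of $\cN(h(y),\ep^2I)$ in total variation.

Second, apply the entropy inequality $\E_P\psi\le\KL(P\|P')+\log\E_{P'}e^\psi$ with $\psi(z)=(w\cdot(z-h(y)))^2/4\ep^2$, where $w$ is a unit vector, and with $\psi(z)=|z-h(y)|^2/4\ep^2$. This gives
\begin{equation}\label{eq:moment}
\E_{P_y}\big(w\cdot(Z'-h(y))\big)^2\le4\ep^2\big(1+e(y)\big),\qquad\E|Z'-h(Y)|^2\le4\ep^2(N+\Gamma_0).
\end{equation}

Third, let $\rho'$ and $r$ be the densities of $Y'$ and $Z'$. Then $P_y=\frac{p^*(y,y')}{\rho'(y')}\,r(z)\,dz\,\kappa(dy'|z)$. So the absolutely continuous part of $\cN(h(y),\ep^2I)\,\kappa$ with respect to $P_y$ has density $e^\ell$, where
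\begin{equation}\label{eq:ell}
\ell(y,y',z)=-\frac{|z-h(y)|^2}{2\ep^2}-\log p^*(y,y')+\beta(y',z)
\end{equation}
and $\beta$ does not depend on $y$. Since $\E_{P_y}e^\ell\le1$ and $e(y)=-\E_{P_y}\ell$,
\begin{equation}\label{eq:Lambda}
\E_{P_y}\Lambda(\ell)\le e(y),\qquad\Lambda(x)=e^x-1-x .
\end{equation}

\subsubsection*{Step (II)}
Fix a compact connected smooth domain $K\subseteq D$ and a number $L\ge2$, and set $\delta=L^{-2}$. Constants may now depend on $K$ and $L$.

Let $\varphi$ be the standard Gaussian density on $\R^d$, and let $\varphi_L$ be its normalized restriction to $\{|u|\le L\}$. Let $\omega$ be the probability density proportional to $\chi(u/L)\varphi(u)$. Here $\chi$ is a fixed smooth radial cutoff, equal to $1$ near the origin and supported in $\{|u|\le\frac12\}$. Define the bounded functions $T_{ij}=\partial_{ij}\omega/\varphi_L$. They are orthogonal to all affine functions in $L^2(\varphi_L)$. Let $\lambda_L$ be the least constant such that
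\begin{equation}\label{eq:gram}
\int\Big(\sum_{i,j}a_{ij}T_{ij}\Big)^2\varphi_L\le\lambda_L|a|^2\qquad\text{for all symmetric }a .
\end{equation}
As $L\to\infty$, the left side tends to $\int(u\cdot au-\tr a)^2\varphi=2|a|^2$. Hence $\lambda_L\to2$.

For $y\in K$, identify $T_yM$ with $\R^d$ and use the rescaled variables
\[
y_u=\exp_y(\ep u),\qquad Y'=y_v,\qquad\zeta=\frac{Z'-h(y)}\ep,\qquad k(u)=\frac{h(y_u)-h(y)}\ep .
\]
Write $\ell_u=\ell(y_u,Y',Z')$. For bounded $u$ and $v$ we have $\dist(y_u,y_v)^2=\ep^2|u-v|^2+O(\ep^4)$. So \eqref{eq:heat} and \eqref{eq:ell} give
\begin{equation}\label{eq:bilinear}
\ell_u-\ell_0=\zeta\cdot k(u)-v\cdot u-\tfrac12\big(|k(u)|^2-|u|^2\big)+\ep\,b(y)\cdot u+O(\ep^2).
\end{equation}

Let $\nu$ be the law of $(Y',Z')$ when $v$ is uniform on $\{|v|\le\delta\}$ and $Z'$ is the code of a frame with state $y_v$. By \eqref{eq:heat}, $\nu\le CP_{y_u}$ for $|u|\le L$. Define
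\[
\bar e(y)=e(y)+\int e(y_u)\varphi_L(u)\,du,\qquad J(y)=\int\E_\nu\Lambda(\ell_u)\,\varphi_L(u)\,du .
\]
We claim that
\begin{equation}\label{eq:fubini}
\int_K\bar e\le C\Gamma_0,\qquad\int_KJ\rho\le(\theta_L+o(1))\Gamma_0,\qquad\text{where }\ \theta_L=\frac{e^{L\delta+\delta^2/2}}{\int_{|u|\le L}\varphi}.
\end{equation}
The first bound is Fubini's theorem. For the second, note that for $|u|\le L$ and $|v|\le\delta$,
\[
\rho(y)\,\ep^{-d}\varphi_L(u)\le(\theta_L+o(1))\,\rho(y_u)\,p^*(y_u,y_v).
\]
Change variables from $(u,v)$ to $(y_u,y_v)$, and integrate first over $y$, which lies within $\delta\ep$ of $y_v$. The volume of this ball cancels the normalization of $\nu$ up to a factor $1+o(1)$. Now \eqref{eq:Lambda} proves the claim. Observe that $\theta_L\to1$ as $L\to\infty$.

Let $w$ be the direction of $k(u)$, so that $|k(u)|=w\cdot\zeta-w\cdot(\zeta-k(u))$. Square this identity, integrate against $\nu$, and use \eqref{eq:moment} at $y$ and at $y_u$. This gives
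\begin{equation}\label{eq:kbound}
|k(u)|^2\le C\big(1+e(y)+e(y_u)\big),\qquad|u|\le L .
\end{equation}

Finally, define the smoothed mean code $H(y)=\int h(y_u)\omega(u)\,du$. In the coordinates $u$, the metric $\ep^{-2}g$ is Euclidean up to $O(\ep^2)$ in $C^\infty$ on bounded sets. For $x$ near $0$ we therefore have
\[
H(y_x)=h(y)+\ep\int_{|u|\le L}\big(\omega(u-x)+O(\ep^2)\big)\,k(u)\,du,
\]
where the error bound also holds for two derivatives in $x$. Put $B_{ij}=\int k\,\partial_{ij}\omega$. By \eqref{eq:kbound},
\begin{equation}\label{eq:H}
\partial_iH(y)=-\int k\,\partial_i\omega+O\big(\ep^2\sqrt{1+\bar e}\big),\qquad\ep\nabla^2H(y)=B+O\big(\ep^2\sqrt{1+\bar e}\big),
\end{equation}
and
\begin{equation}\label{eq:crude}
\ep^{-2}|H-h|^2+|dH|^2+\ep^2|\nabla^2H|^2\le C(1+\bar e).
\end{equation}

\subsubsection*{Step (III)}
The next lemma is the core of the proof.

\begin{lemma}\label{lem:local}
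Consider any sequence of models and points $y\in K$ with $\ep\to0$ and $\bar e(y)\to0$. Let $\Pi$ be the orthogonal projection onto the range of $dH(y)$, and let $\Pi^\perp=I-\Pi$. Then $dH(y)^*dH(y)\to I$, and
\[
J(y)\ge(1-o(1))\,\frac{\ep^2}{2\lambda_L}\Big(|\Pi^\perp\nabla^2H(y)|^2+\frac{\delta^2}{d+2}\,|\Pi\nabla^2H(y)|^2\Big)-C\ep^3 .
\]
\end{lemma}
\begin{proof}
\emph{The encoder is locally a rigid motion.} Under $P_y$, the vector $v$ converges in law to $\cN(0,I_d)$, and the total variation distance from $\zeta$ to $\cN(0,I_N)$ tends to zero. Call $u$ \emph{good} if $|u|\le L$ and $e(y_u)\le\sqrt{\bar e(y)+\ep}$. The good set has $\varphi_L$-measure tending to one.

Take any sequence of good $u$. By \eqref{eq:Lambda}, $\ell_u\to0$ in $P_{y_u}$-probability. This also holds in $P_y$-probability, because $v$ is tight and $dP_y/dP_{y_u}$ is bounded when $v$ is bounded. Likewise $\ell_0\to0$. By \eqref{eq:bilinear},
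\[
\big(\zeta\cdot k(u)-\tfrac12|k(u)|^2\big)-\big(v\cdot u-\tfrac12|u|^2\big)\to0\quad\text{in $P_y$-probability}.
\]
The vector $k(u)$ is bounded by \eqref{eq:kbound}, and both brackets are asymptotically Gaussian. Comparing their variances gives $|k(u)|-|u|\to0$. Hence $\zeta\cdot k(u)-v\cdot u\to0$ in probability.

Choose good points that converge to the $d$ standard basis vectors, and let $A$ be the $N\times d$ matrix of their images under $k$. Then
\begin{equation}\label{eq:decode}
A^\top\zeta-v\to0\quad\text{in $P_y$-probability},
\end{equation}
and so $A^\top A\to I$. For any sequence of good $u$ we now have $\zeta\cdot(k(u)-Au)\to0$ in probability, which forces $k(u)-Au\to0$. Thus $k(u)-Au\to0$ uniformly on the good set, and by \eqref{eq:kbound} also in $L^2(\varphi_L)$. From \eqref{eq:H} we conclude that $dH(y)-A\to0$ and $B\to0$. This proves the first claim.

\emph{The normal directions carry unit noise.} Take a sequence of unit vectors $w=A\alpha+w^\perp$, with $w^\perp$ orthogonal to the range of $A$. Pass to a subsequence along which $\alpha$ and $|w^\perp|$ converge. By \eqref{eq:decode}, under $P_y$ the pair $(v,w\cdot\zeta)$ has the same limit law as $(v,\alpha\cdot v+|w^\perp|\xi)$, where $\xi$ is a standard Gaussian independent of $v$.

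The density $d\nu/dP_y$ is $1+o(1)$ times a constant multiple of $\mathbf 1_{|v|\le\delta}/\varphi(v)$, which is bounded and almost everywhere continuous. So the same description holds under $\nu$, with $v$ uniform on the ball. The limit law of $w\cdot\zeta$ under $\nu$ therefore has variance $\lim s(w)$, where
\[
s(w)=|\Pi^\perp w|^2+\frac{\delta^2}{d+2}\,|\Pi w|^2 .
\]

Let $a_{ij}$ be the random variable $B_{ij}\cdot\zeta$, clipped to the interval $[-|B_{ij}|^{1/2},|B_{ij}|^{1/2}]$ and then centered under $\nu$. Put $V=\sum_{i,j}\E_\nu a_{ij}^2$. Since $B\to0$, the $a_{ij}$ tend to zero uniformly, while the clipping level divided by $|B_{ij}|$ tends to infinity. The variance is lower semicontinuous under convergence in law, so
\begin{equation}\label{eq:V}
V\ge(1-o(1))\sum_{i,j}s(B_{ij}).
\end{equation}

\emph{Testing the loss.} Put $\tau=\lambda_L^{-1}\sum_{i,j}T_{ij}(u)\,a_{ij}$, which tends to zero uniformly. By convex duality,
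\[
\Lambda(\ell_u)\ge\tau\ell_u-\big((1+\tau)\log(1+\tau)-\tau\big)=\tau\ell_u-\tfrac12(1+o(1))\,\tau^2 .
\]
Integrate against $\varphi_L\otimes\nu$ and insert \eqref{eq:bilinear}. All terms are integrable by \eqref{eq:moment}, \eqref{eq:Lambda} and \eqref{eq:kbound}. The terms that are affine in $u$, including the unknown function $\ell_0$, are annihilated by $T_{ij}$. The terms that depend only on $u$ are annihilated by the centering of $a_{ij}$. What remains is
\[
\int\E_\nu[\tau\ell_u]\,\varphi_L=\lambda_L^{-1}\sum_{i,j}\E_\nu[a_{ij}\,B_{ij}\cdot\zeta]+O(\ep^2\sqrt V).
\]
Clipping is nondecreasing and $1$-Lipschitz, so $\E_\nu[a_{ij}\,B_{ij}\cdot\zeta]\ge\E_\nu a_{ij}^2$. By \eqref{eq:gram}, the integral of $\tau^2$ is at most $V/\lambda_L$. Using $\ep^2\sqrt V\le\ep V+\ep^3$, we obtain
\[
J(y)\ge(1-o(1))\frac V{2\lambda_L}-C\ep^3 .
\]
Combine this with \eqref{eq:V}. By \eqref{eq:H}, replacing $B$ by $\ep\nabla^2H(y)$ costs a factor $1-\ep$ and an additive $C\ep^3$.
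\end{proof}

\subsubsection*{Step (IV)}
Lemma \ref{lem:local} holds for every sequence. Hence there is $c_0>0$ such that $\ep^2|\nabla^2H|^2\le C(J+\ep^3)$ wherever $\ep\le c_0$ and $\bar e\le c_0$. Where $\bar e>c_0$, \eqref{eq:crude} gives $\ep^2|\nabla^2H|^2\le C\bar e$.

Translate the codes so that $H$ has mean zero on a fixed ball in $D$. Since $\Gamma_0=O(\ep^2)$, the bounds \eqref{eq:fubini} and \eqref{eq:crude} and the Poincar\'e inequality show that $H$ is bounded in $W^{2,2}(K;\ell^2)$, and that $H-h\to0$ in $L^2(K;\ell^2)$. This holds for each $K$ in a countable exhaustion of $D$.

Since $N$ may be unbounded, compactness requires a choice of rotation. Take $\chi_1,\chi_2,\ldots\in C_c^\infty(D)$ such that, for each $K$, those supported in $K$ span a dense subspace of $L^2(K)$. By Gram--Schmidt, rotate the codes so that $\int\chi_iH$ lies in the span of the first $i$ coordinate vectors, for every $i$. The coordinates of $H$ beyond the $n$th are then orthogonal to $\chi_1,\dots,\chi_n$.

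Given $K$ and $\eta>0$, there is an $n$ such that every scalar function $\psi$ orthogonal to $\chi_1,\dots,\chi_n$ satisfies
\[
\|\psi\|_{W^{1,2}(K)}\le\eta\,\|\psi\|_{W^{2,2}(K)} .
\]
Otherwise Rellich's theorem would produce a nonzero function on $K$ orthogonal to a dense subspace. Summing the squares over the coordinates beyond the $n$th shows that they are jointly small in $W^{1,2}(K)$. The first $n$ coordinates are precompact there. So, along a subsequence, $H\to F$ strongly in $W^{1,2}_{\rm loc}$ and weakly in $W^{2,2}_{\rm loc}$, and $h\to F$ in $L^2_{\rm loc}$. As $h$ does not depend on $L$, interpolation between $L^2$ and $W^{2,2}$ gives the same convergence of $H$ for every $L$.

Let $\Omega=\{y\in K:\bar e(y)\le\ep\}$. By \eqref{eq:fubini}, $K\setminus\Omega$ has measure $O(\ep)$. Lemma \ref{lem:local} holds uniformly on $\Omega$. Its first claim gives $dF^*dF=I$, and $\Pi$ converges in measure, in operator norm, to the projection onto the range of $dF$. Since $\nabla^2F$ is normal, $\mathbf 1_\Omega\Pi^\perp\nabla^2H$ converges weakly to $\nabla^2F$ in $L^2(K)$. The second claim, \eqref{eq:fubini} and weak lower semicontinuity now give
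\[
\theta_L\liminf\frac{\Gamma_0}{\ep^2}\ge\frac1{2\lambda_L}\int_K|\nabla^2F|^2\rho .
\]
Letting $L\to\infty$ and $K\uparrow D$, we get
\begin{equation}\label{eq:final}
\liminf\Gamma_0/\dt\ge\cE(F)/4 .
\end{equation}
In particular $\nabla^2F\in L^2(D)$. Since $dF$ is bounded, $F\in\cI$. The claim on $Z'$ follows from \eqref{eq:moment}. If $N$ is fixed, all the maps take values in $\R^N$, and so does $F$. This proves Theorem \ref{thm:lower}.

\subsubsection*{Step (V)}
Let $D=M$ and $\Gamma/\dt\to\cE^*/4$. We keep the rotated and translated codes. By \eqref{eq:reduce} and \eqref{eq:final},
\[
\E\big|\mu(Z)-(h(Y)-Z)/\dt\big|^2\to0 .
\]
Put $\bar z(y)=\E[Z|Y=y]$. Both frames use the same encoder, so $h=e^{\dt\cL}\bar z$. Thus $\E[\mu(Z)|Y=\cdot\,]-(e^{\dt\cL}-I)\bar z/\dt\to0$ in $L^2$.

For each coordinate $i$, Jensen's inequality and \eqref{eq:moment} give $\E|\bar z_i(Y')-h_i(Y)|^2\to0$. Moreover $h_i\to F_i$ in $L^2$, the function $F_i$ is Lipschitz, and the density of $Y'$ is bounded below uniformly in $\dt$. Hence $\bar z_i\to F_i$ in $L^2(M)$. For smooth $\psi$,
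\[
\int\psi\,\frac{(e^{\dt\cL}-I)\bar z_i}\dt=\int\bar z_i\,\frac{(e^{\dt\cL^*}-I)\psi}\dt\ \to\ \int F_i\,\cL^*\psi=\int\psi\,\cL F_i .
\]
This completes the proof of Theorem \ref{thm:main}. \qed

\section{Proof of Theorem \ref{thm:examples}}\label{app:examples}

The geometry used here is classical for smooth maps. See \cite{takahashi,reilly,docarmo} for the spectral argument and the rigidity in (iii), and \cite{calabi} for (iv). We give proofs that are valid in $\cI$.

For a scalar $f\in W^{2,2}$, Bochner's identity holds in distributions, by approximation:
\[
\tfrac12\Delta_g|\nabla f|^2-\operatorname{div}(\Delta_gf\,\nabla f)=|\nabla^2f|^2-(\Delta_gf)^2+\operatorname{Ric}(\nabla f,\nabla f).
\]
Sum it over the coordinates of $F\in\cI$. The left side vanishes, because $|dF|^2=d$ and $\Delta_gF$ is normal. We obtain the Gauss equation
\begin{equation}\label{eq:gauss}
|\nabla^2F|^2=|\Delta_gF|^2-\operatorname{Scal}\qquad\text{a.e.}
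\end{equation}

\subsubsection*{Case (i)}
The Lamperti transform has zero energy. Any minimizer therefore has $\nabla^2F=0$, and is an affine isometry in the Lamperti coordinates.

\subsubsection*{Case (ii)}
We have $\operatorname{Scal}=d(d-1)$ and $|\Delta_gF|^2\le d\,|\nabla^2F|^2$. So \eqref{eq:gauss} gives $|\nabla^2F|^2\ge d$, and the inclusion attains this bound. For any minimizer, equality forces each coordinate $f$ to satisfy $\nabla^2f=\psi g$ for some function $\psi$. Taking the divergence gives
\[
\nabla\psi=d\,\nabla\psi+(d-1)\nabla f ,
\]
so $\psi+f$ is constant. After subtracting this constant from $f$, we have $\nabla^2f+fg=0$. The extension of $f$ that is homogeneous of degree one then has zero Hessian in $\R^{d+1}$, so it is linear. Thus $F(y)=Ay+c$. The quadratic form $A^*A-I$ vanishes on the hyperplanes $y^\perp$, $y\in D$, whose union has interior points. Hence $A^*A=I$.

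\subsubsection*{Case (iii)}
With the Frobenius metric, $SO(3)$ is the real projective $3$-space of radius $2\sqrt2$. So $\operatorname{Scal}=3/4$, the first nonzero eigenvalue of $-\Delta_g$ is $1$, and its eigenspace is spanned by the nine matrix entries. Expanding in eigenfunctions gives
\[
\int|\Delta_gF|^2\rho\ge\int|dF|^2\rho=3 ,
\]
with equality exactly when $F(R)=A(R)+c$ for a linear map $A$ on $\R^{3\times3}$. The inclusion has this form, so $\cE^*=9/4$ by \eqref{eq:gauss}.

It remains to show that a symmetric bilinear form $\mathsf q$ on $\R^{3\times3}$ that vanishes on every tangent space is zero. Write $\mathsf q(U)=\mathsf q(U,U)$. Let $(a_i)$ and $(b_i)$ be orthonormal bases, and put $U_i=a_ib_i^\top$. For $i\ne j$, choose $R\in SO(3)$ with $Rb_i=\pm a_j$ and $Rb_j=-a_i$. Then
\[
U_i\pm U_j=R\,(b_ib_j^\top-b_jb_i^\top)
\]
is tangent at $R$. Hence $\mathsf q(U_i,U_j)=0$ and $\mathsf q(U_i)+\mathsf q(U_j)=0$. The three equations of the second kind give $\mathsf q(U_i)=0$, so $\mathsf q$ vanishes on all matrices of rank one.

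Now take two elementary matrices. If they share a row or a column, their sum has rank one. If not, they form a pair $U_i,U_j$ as above. In both cases $\mathsf q$ vanishes on the pair. Thus $\mathsf q=0$, and applying this to $\mathsf q=A^*A-I$ finishes the case.

\subsubsection*{Case (iv)}
Here $\operatorname{Scal}=-2$, so $\cE(F)\ge2$, with equality exactly for harmonic $F$. Use the disc model, with metric $4|dz|^2/(1-|z|^2)^2$. The holomorphic map $F(z)=(2z^n/\sqrt n)_{n\ge1}$ satisfies $|F'(z)|^2=4/(1-|z|^2)^2$. It therefore lies in $\cI$, and $\cE^*=2$.

Suppose that a minimizer took values in $\R^N$. Then $\Psi=\partial_zF$ would be holomorphic with values in $\mathbb C^N$, and $|\Psi(z)|^2=2(1-|z|^2)^{-2}$. By polarization, $\langle\Psi(z),\Psi(w)\rangle=2(1-z\bar w)^{-2}$ for $z,w$ in a small disc. The left kernel has rank at most $N$. The right one has infinite rank, since the functions $z\mapsto(1-z\bar w)^{-2}$ are linearly independent for distinct $w$. So no minimizer takes values in $\R^N$, and Theorems \ref{thm:lower} and \ref{thm:main} give $\liminf\Gamma_N^*/\dt>1/2$. \qed

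\begin{thebibliography}{99}
\bibitem{hasan} A. Hasan, J. M. Pereira, S. Farsiu, and V. Tarokh, ``Identifying latent stochastic differential equations,'' \emph{IEEE Trans. Signal Process.}, vol. 70, 2022; arXiv:2007.06075.
\bibitem{khemakhem} I. Khemakhem, D. Kingma, R. Monti, and A. Hyv\"arinen, ``Variational autoencoders and nonlinear ICA: A unifying framework,'' in \emph{AISTATS}, 2020.
\bibitem{ait} Y. A\"it-Sahalia, ``Closed-form likelihood expansions for multivariate diffusions,'' \emph{Ann. Statist.}, vol. 36, 2008.
\bibitem{wang} Y. Wang, W. Wang, H. Li, M. Gong, and K. Zhang, ``Disentangling continuous-time latent dynamics: Identifiability of latent SDEs via diffusion shifts,'' arXiv:2606.28228, 2026.
\bibitem{mikulasch} F. A. Mikulasch and F. Zenke, ``Understanding self-supervised learning via latent distribution matching,'' arXiv:2605.03517, 2026.
\bibitem{buchholz} S. Buchholz and B. Sch\"olkopf, ``Robustness of nonlinear representation learning,'' in \emph{ICML}, 2024.
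\bibitem{klindt} D. Klindt, Y. LeCun, and R. Balestriero, ``When does LeJEPA learn a world model?'' arXiv:2605.26379, 2026.
\bibitem{nicollier} L. Nicollier, E. Meinhardt-Llopis, M. Pic, P. Mus\'e, and G. Facciolo, ``Beyond Gaussian worlds: Latent geometry matters for JEPAs,'' arXiv:2609.21656, 2026.
\bibitem{nielsen} B. M. G. Nielsen, E. Marconato, A. Dittadi, and L. Gresele, ``When does closeness in distribution imply representational similarity? An identifiability perspective,'' in \emph{NeurIPS}, 2025.
\bibitem{singer} A. Singer and R. R. Coifman, ``Non-linear independent component analysis with diffusion maps,'' \emph{Appl. Comput. Harmon. Anal.}, vol. 25, 2008.
\bibitem{loca} E. Peterfreund \emph{et al.}, ``Local conformal autoencoder for standardized data coordinates,'' \emph{Proc. Natl. Acad. Sci. USA}, vol. 117, 2020.
\bibitem{donoho} D. L. Donoho and C. Grimes, ``Hessian eigenmaps: Locally linear embedding techniques for high-dimensional data,'' \emph{Proc. Natl. Acad. Sci. USA}, vol. 100, 2003.
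\bibitem{braunsmann} J. Braunsmann, M. Rajkovi\'c, M. Rumpf, and B. Wirth, ``Convergent autoencoder approximation of low bending and low distortion manifold embeddings,'' \emph{ESAIM Math. Model. Numer. Anal.}, vol. 58, 2024.
\bibitem{dai} B. Dai and D. Wipf, ``Diagnosing and enhancing VAE models,'' in \emph{ICLR}, 2019.
\bibitem{fjm} G. Friesecke, R. D. James, and S. M\"uller, ``A theorem on geometric rigidity and the derivation of nonlinear plate theory from three-dimensional elasticity,'' \emph{Comm. Pure Appl. Math.}, vol. 55, 2002.
\bibitem{lewicka} M. Lewicka and M. R. Pakzad, ``Scaling laws for non-Euclidean plates and the $W^{2,2}$ isometric immersions of Riemannian metrics,'' \emph{ESAIM Control Optim. Calc. Var.}, vol. 17, 2011.
\bibitem{kupferman} R. Kupferman and J. P. Solomon, ``A Riemannian approach to reduced plate, shell, and rod theories,'' \emph{J. Funct. Anal.}, vol. 266, 2014.
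\bibitem{nash54} J. Nash, ``$C^1$ isometric imbeddings,'' \emph{Ann. of Math.}, vol. 60, 1954.
\bibitem{kuiper} N. H. Kuiper, ``On $C^1$-isometric imbeddings I, II,'' \emph{Indag. Math.}, vol. 17, 1955.
\bibitem{nash56} J. Nash, ``The imbedding problem for Riemannian manifolds,'' \emph{Ann. of Math.}, vol. 63, 1956.
\bibitem{gunther} M. G\"unther, ``On the perturbation problem associated to isometric embeddings of Riemannian manifolds,'' \emph{Ann. Global Anal. Geom.}, vol. 7, 1989.
\bibitem{aronson} D. G. Aronson, ``Bounds for the fundamental solution of a parabolic equation,'' \emph{Bull. Amer. Math. Soc.}, vol. 73, 1967.
\bibitem{molchanov} S. A. Molchanov, ``Diffusion processes and Riemannian geometry,'' \emph{Russian Math. Surveys}, vol. 30, 1975.
\bibitem{azencott} R. Azencott, ``Densit\'e des diffusions en temps petit: d\'eveloppements asymptotiques,'' in \emph{S\'eminaire de Probabilit\'es XVIII}, Springer, 1984.
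\bibitem{takahashi} T. Takahashi, ``Minimal immersions of Riemannian manifolds,'' \emph{J. Math. Soc. Japan}, vol. 18, 1966.
\bibitem{reilly} R. C. Reilly, ``On the first eigenvalue of the Laplacian for compact submanifolds of Euclidean space,'' \emph{Comment. Math. Helv.}, vol. 52, 1977.
\bibitem{docarmo} M. P. do Carmo and N. R. Wallach, ``Minimal immersions of spheres into spheres,'' \emph{Ann. of Math.}, vol. 93, 1971.
\bibitem{calabi} E. Calabi, ``Isometric imbedding of complex manifolds,'' \emph{Ann. of Math.}, vol. 58, 1953.
\end{thebibliography}

\end{document}
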